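# Deterministic Designs That Match Random Designs for the Group Lasso with Long Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, in deterministic quasi-polynomial time, a unitary matrix that imitates a Haar-distributed one against all $p\times p$ matrices at once. For a fixed noncommutative polynomial and a fixed $\varepsilon>0$, the norm of the polynomial exceeds its value in free probability by at most $\varepsilon$. Row submatrices of this unitary give regression designs for $p$ groups of quasi-polynomial length $m$. Suppose that there are $n=\rho pm$ observations and $k=\kappa p$ active groups, with $\rho$ and $\kappa$ fixed. Then every $k$-group submatrix has its singular values between the edges of the Haar random model, up to $\varepsilon$. If $\kappa<1/2$ and $\rho>4\kappa(1-\kappa)$, the group lasso has regression error $O(\sigma^2km)$ with high probability for every coefficient vector with $k$ active groups.

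## 1 Introduction

The group lasso [29] is the standard estimator for linear regression when variables enter the model in groups. If $k$ of $p$ groups of size $m$ are active, its regression error is of order $\sigma^2k(m+\log p)$ under eigenvalue conditions on the design [15, 19]. Random designs satisfy these conditions with few observations, but no efficient test for them is known in that range.

Duarte, Bajwa and Calderbank [9, 2], extending Candès and Plan [7], obtained nearly the same scaling for deterministic designs under computable conditions. They pay with logarithmic factors and with a prior on the coefficients, which must have a random support and independent directions.

Without such a prior, much less is known. Block coherence shows that all $k$-group submatrices of an $n$-row design are well conditioned only when $k\lesssim\sqrt{n/m}$. The first explicit scalar matrices beyond this barrier are due to Bourgain et al. [5]. Tensoring the recent matrices of Kümmerle and Mixon [18] with an identity gives $k=(n/m)^{2/3-o(1)}$. The block designs of Iverson and Miller [17] beat the coherence bound by a constant factor.

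In this report we show that a deterministic design can match a random one, including the constants, provided that $m$ is quasi-polynomial in $p$ and that $k$, $n/m$ and $p$ are proportional. We derive this from a deterministic form of the strong asymptotic freeness theorem of Collins and Male [8]. That theorem computes the norm of a polynomial in a large Haar unitary and fixed matrices. We obtain the same upper bound for one explicit unitary and all choices of the fixed matrices.

The proof runs a deterministic Dyson Brownian motion. Matching moments confines any unwanted eigenvalues to a subspace of very small relative dimension. We build increments that act like random increments, to second order, on every such subspace. Unwanted eigenvalues then follow the same flow as in the random model and cannot close a spectral gap.

Section 2 fixes notation, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in the appendices.

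## 2 Background and Notation

We observe $y=X\beta+z$, where $X\in\mathbb R^{n\times pm}$ and $z\sim N(0,\sigma^2I)$. The vector $\beta$ consists of groups $\beta_1,\dots,\beta_p\in\mathbb R^m$, and $\|\beta\|_{2,1}=\sum_i\|\beta_i\|_2$. The group lasso estimate is any
$$\hat\beta\in\arg\min_{\beta'}\ \tfrac12\|y-X\beta'\|_2^2+\lambda\|\beta'\|_{2,1}.\tag{1}$$

We write $M_p$ for the complex $p\times p$ matrices, $\|\cdot\|$ for the operator norm and $\tau$ for the normalized trace. A *contraction* has norm at most one. A *symmetry* is a self-adjoint unitary.

Two subalgebras of a tracial von Neumann algebra are *free* if all alternating products of their trace-zero elements have trace zero [20]. A *Haar unitary* $u$ has uniform spectral distribution on the circle. A *standard semicircular element* $\xi$ has the semicircle distribution on $[-2,2]$. Throughout, $u$ and $\xi$ are free from $(M_p,\tau)$.

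All our matrices are defined exactly. Computing them means computing their entries to a requested accuracy, at an additional cost polynomial in the number of digits.

## 3 Regression Performance with Deterministic Designs

Our main theorem is the following. It is proved in Appendix A.

**Theorem 1.** *Fix a noncommutative $\ast$-polynomial $f$ in $q+1$ variables and $\varepsilon>0$. There are a constant $C=C(f,\varepsilon)$ and a deterministic algorithm that, given $p\ge2$, runs in time $\exp((\log 2p)^C)$ and outputs an integer $m_0$ and a unitary $U$ on $\mathbb C^p\otimes\mathbb C^{m_0}$ such that*
$$\|f(U,A_1\otimes I,\dots,A_q\otimes I)\|\le\|f(u,A_1,\dots,A_q)\|+\varepsilon$$
*for all contractions $A_1,\dots,A_q\in M_p$ simultaneously.*

Keeping some rows of $U$ gives the design. The next two theorems are proved in Appendix B.

**Theorem 2.** *Fix $\varepsilon>0$. For each $p\ge2$ there is an integer $m_1$ with $p\le m_1\le\exp((\log2p)^{C(\varepsilon)})$ and the following property. Let $m$ be a multiple of $m_1$, and let $\rho\in(0,1)$ with $\rho p$ an integer. One can construct, deterministically and in time polynomial in $m$, a real $\rho pm\times pm$ matrix $\Phi$ with orthonormal rows such that every $h\neq0$ satisfies*
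$$\left|\arcsin\frac{\|\Phi h\|_2}{\|h\|_2}-\arcsin\sqrt\rho\right|\le\arcsin\frac{\|h\|_{2,1}}{\sqrt p\,\|h\|_2}+\varepsilon.\tag{2}$$

If $h$ has at most $\kappa p$ nonzero groups, the ratio on the right is at most $\sqrt\kappa$. Hence, for $\kappa\le\min(\rho,1-\rho)$, the singular values of every submatrix of at most $\kappa p$ groups lie between
$$\sqrt{\rho(1-\kappa)}-\sqrt{\kappa(1-\rho)}-\varepsilon\quad\text{and}\quad\sqrt{\rho(1-\kappa)}+\sqrt{\kappa(1-\rho)}+\varepsilon.\tag{3}$$

**Theorem 3.** *Fix $0<\kappa<1/2$ and $4\kappa(1-\kappa)<\rho_0<1$. There are $\varepsilon,C_1,C_2>0$, depending only on $\kappa$ and $\rho_0$, for which the following holds. Let $X=\rho^{-1/2}\Phi$, where $m$ and $\Phi$ are as in Theorem 2 and $\rho\ge\rho_0$. Let $\sigma>0$ and $\lambda=C_1\sigma\sqrt m$. With probability at least $1-pe^{-m/2}$ over $z$, every $\beta$ with $k\le\kappa p$ nonzero groups satisfies*
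$$\|X\hat\beta-X\beta\|_2^2+\|\hat\beta-\beta\|_2^2\le C_2\sigma^2km.$$
*In the noiseless case, every such $\beta$ is the unique minimizer of $\|\beta'\|_{2,1}$ subject to $X\beta'=X\beta$.*

## 4 Discussion and Related Work

The error in Theorem 3 is within a constant factor of the expected regression error of least squares on the true support. The design is a tight frame, as favored by [9], but the prior and the logarithmic factors of [9] are absent. The bounds (3) are the edges of the MANOVA law [27], which governs a single submatrix of a Haar orthogonal matrix. The curve $\rho=4\kappa(1-\kappa)$ is the long-block limit of Stojnic's threshold for uniform recovery with Gaussian designs [24].

The results have three limitations. First, we build a particular design, whereas [9] applies to any given design that passes its tests. Second, the error in (2) is additive, so the bounds are informative only when $\rho$ stays away from zero. Third, the exponent $C$ is enormous, and the construction is not practical. We also do not claim that random designs are optimal among all designs.

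Strong convergence originates with Haagerup and Thorbjørnsen [14], whose linearization method we use. O'Donnell and Wu [21] derandomized it for permutation matrices and polynomials with coefficients of bounded size. Wang, Lau and Zhou [28] derandomized free-probability concentration bounds for coefficients given as input. In Theorem 1 the algorithm does not see the $A_i$, and a net over them would have size exponential in $p^2$. We know of no earlier deterministic construction with this uniformity in subexponential time.

Several ingredients are borrowed. Combining extractors with mutually unbiased bases is Indyk's idea [16]. Fawzi, Hayden and Sen [10] adapted it to mixed norms, and Guruswami, Lee and Razborov [12] gave related explicit Euclidean sections. Lemma 6 is a Cauchy–Schwarz argument of the kind used by Pisier [22]. Following the characteristics of Dyson Brownian motion is standard for random matrices; see [23]. The new steps are the increments of Lemma 1 and their use to preserve spectral gaps.

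## A Proof of Theorem 1

We suppress identity tensor factors. For an operator on $\mathcal K\otimes\mathcal A$, the symbol $E_{\mathcal A}$ denotes the normalized partial trace over $\mathcal A$. For a $d\times d$ matrix of operators, $E$ applies $\tau$ to each entry.

Let $L\ge2$ bound the parameters $R$, $R_0$, $r$ and $1/\delta$ of a construction, as well as the logarithms of the dimensions and cardinalities in its input. We call the construction *efficient* if it is deterministic, its running time and output dimensions are at most $\exp(L^{O(1)})$, and any threshold $\alpha$ it provides is at least $L^{-O(1)}$. The implied constants are absolute, and always $0<\delta\le1$.

**Lemma 1.** *Given a finite-dimensional Hilbert space $\mathcal A$, an integer $r$ and $\delta$, one can efficiently construct a space $\mathcal B$, a threshold $\alpha$ and a symmetry $S$ on $\mathcal A\otimes\mathcal B$ satisfying three conditions.*

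- *Moment condition. Every word in $S$ and operators on $\mathcal A$ with at most $r$ letters $S$ has the trace it would have if $S$ were a trace-zero symmetry free from those operators.*
- *Escape condition. $\|PSP\|\le\delta$ for every projection $P$ on $\mathcal A$ with $\tau(P)\le\alpha$.*
- *Averaging condition. $\|P(SYS-\tau(Y))P\|\le\delta\|Y\|$ for every such $P$ and every operator $Y$ on $\mathcal A$.*

We first show that these conditions imply Theorem 1. We establish them in Sections A.1–A.4. The next two lemmas are known.

**Lemma 2** (linearization [1, 3]). *Let $g$ be a self-adjoint polynomial in self-adjoint variables $x_i$. There are Hermitian matrices $V_0,V_1,\dots$ such that, in any unital $C^\ast$-algebra, $w-g(x)$ is invertible exactly when $we_{11}+V_0+\sum_iV_i\otimes x_i$ is. The entries of the latter inverse are fixed polynomials in the $x_i$ and $(w-g(x))^{-1}$.*

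**Lemma 3** (subordination [4, 26]). *Let $A\in M_d\otimes M_p$ and $V\in M_d$ be Hermitian. Suppose that $\|(A+V\otimes\xi)^{-1}\|\le1/\gamma$, and put $\Gamma=E[(A+V\otimes\xi)^{-1}]$. For $0\le t\le1$, the operator $A+\sqrt t\,V\otimes\xi-(1-t)V\Gamma V$ has an inverse of norm at most $1/\gamma$, and $E$ maps this inverse to $\Gamma$.*

*Proof.* Write $\xi=\xi'+\xi''$ with free semicircular summands of variances $t$ and $1-t$. Let $F$ be the conditional expectation onto the algebra generated by $M_d\otimes M_p$ and $\xi'$. Put $\mathcal R_w=(A+V\otimes\xi+iw)^{-1}$. For large $w$, the Neumann series and the free Wick formula give
$$F(\xi''\mathcal R_w)=-(1-t)E(\mathcal R_w)\,V\,F(\mathcal R_w).$$
This extends to $w=0$ by analytic continuation. Applying $F$ to $(A+V\otimes\xi)\mathcal R_0=I$ shows that the required inverse is $F(\mathcal R_0)$. ∎

The escape and averaging conditions enter only through the following lemma.

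**Lemma 4.** *Fix $d$ and $0<\gamma\le1$. There is $K=K(d,\gamma)$ with the following property. Let $0<\theta\le\gamma/16$, and take $S$ and $\alpha$ from Lemma 1 with $\delta=\theta^2$. Let $H$ be Hermitian on $\mathbb C^d\otimes\mathcal A$ with no eigenvalue in $(-g,g)$, where $0<g\le\gamma/4$. Let $\Omega$ be its spectral projection for $(-\gamma/2,\gamma/2)$, and put $Y=H^{-1}(I-\Omega)$. Suppose that $V,\Gamma\in M_d$ are Hermitian and*
$$\|V\|\le1,\qquad\|\Gamma\|\le1/\gamma,\qquad\tau(\Omega)\le\alpha/d^2,\qquad\|EY-\Gamma\|\le\eta.$$
*Then $H'=H+\theta V\otimes S+\theta^2V\Gamma V$ has no eigenvalue of modulus less than $g-K\theta^2(g+\theta+\eta)$.*

*Proof.* Implied constants depend only on $d$ and $\gamma$. Let $P$ project onto the span in $\mathcal A$ of the $d$ components of all vectors in the range of $\Omega$. Then $\Omega\le I_d\otimes P$ and $\tau(P)\le\alpha$.

Let $w$ be real with $|w|<g$, and split $H'-w$ into blocks along $\Omega$ and $I-\Omega$. Since $\|H'-H\|\le2\theta\le\gamma/8$, the second diagonal block is invertible, with inverse $Y+O(g+\theta)$. The lower off-diagonal block is $\theta(I-\Omega)(V\otimes S)\Omega+O(\theta^2)$. By the escape condition, the first diagonal block is $(H-w)\Omega+\theta^2\Omega V\Gamma V\Omega+O(\theta^3)$. The Schur complement is therefore
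$$(H-w)\Omega+\theta^2\,\Omega V(\Gamma-SYS)V\Omega+O(\theta^2(g+\theta)).$$
The averaging condition, applied to the $d^2$ entries of $Y$, gives $P(SYS-EY)P=O(\theta^2)$. So the Schur complement is within $K\theta^2(g+\theta+\eta)$ of $(H-w)\Omega$. On the range of $\Omega$, the singular values of the latter are at least $g-|w|$. ∎

We now prove the following claim.

> For fixed $d$ and $0<\gamma\le 1$, one can construct a Hermitian $\Xi$ on $\mathbb C^p\otimes\mathbb C^{m_0}$ in time $\exp((\log2p)^{O(1)})$ such that $A+V\otimes\Xi$ is invertible for all Hermitian contractions $A\in M_d\otimes M_p$ and $V\in M_d$ with $\|(A+V\otimes\xi)^{-1}\|\le1/\gamma$.

In its proof, all constants depend only on $d$ and $\gamma$.

*Parameters.* Put $g_\ast=(\gamma/4)e^{-4K}$. A sum of $j$ free trace-zero symmetries, divided by $\sqrt j$, has the normalized Kesten–McKay law. These laws are supported in $[-2,2]$ and converge to the semicircle law [20]. Hence their quantile functions converge uniformly to its quantile function; let $\zeta_j\to0$ be the uniform distance. Choose a constant $J$ so large that $\theta=J^{-1/2}$ and $\zeta=\max_{j\le J}\theta\sqrt j\,\zeta_j$ satisfy
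$$\theta\le\min(\gamma/16,\,g_\ast/2),\qquad4K\theta^2\le1,\qquad\zeta\le\gamma^2g_\ast/8.$$
Let $r=2\lceil C'\log2p\rceil$, where $C'$ is a large constant.

*Construction.* Start with $\mathcal A_0=\mathbb C^p$. For $j=1,\dots,J$, apply Lemma 1 to $\mathcal A_{j-1}$ with this $r$ and with $\delta=\theta^2$. This gives a symmetry $S_j$ on a space $\mathcal A_j=\mathcal A_{j-1}\otimes\mathcal B_j$. Put
$$\Xi_j=\theta(S_1+\dots+S_j),\qquad\Xi=\Xi_J.$$
Since $J$ is constant, the time and dimensions are at most $\exp(r^{C''})$ and all thresholds are at least $r^{-C''}$. Here $C''$ does not depend on $C'$.

*The bulk of the spectrum.* Fix $A$ and $V$ as in the claim, and take $\Gamma$ from Lemma 3. Define
$$H_j=A+V\otimes\Xi_j-(1-j/J)V\Gamma V.$$
Let $h_j$ be the same expression with the $S_i$ replaced by free trace-zero symmetries, also free from $M_p$. By the moment condition and induction on $j$, we have $E(H_j^i)=E(h_j^i)$ for $i\le r$.

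Realize the Kesten–McKay and semicircle laws by their quantile functions in a copy of $L^\infty[0,1]$ free from $M_p$. This places $h_j$ within $\zeta$ of the operator in Lemma 3 with $t=j/J$. Thus $h_j$ has no spectrum in $(-3\gamma/4,3\gamma/4)$, and
$$\|E(h_j^{-1})-\Gamma\|\le2\zeta/\gamma^2\le g_\ast/4.$$

Both $H_j$ and $h_j$ have norm at most $M_0=1+\sqrt J+1/\gamma$. Put $\chi(x)=(1-x^2/M_0^2)^{r/2}$. Let $\Omega_j$ be the spectral projection of $H_j$ for $(-\gamma/2,\gamma/2)$. Since $\tau(\chi(H_j))=\tau(\chi(h_j))$,
$$\tau(\Omega_j)\le\chi(3\gamma/4)/\chi(\gamma/2)\le e^{-cr}$$
for a constant $c>0$ that does not depend on $C'$.

Let $Y_j$ be the inverse of $H_j$ on the range of $I-\Omega_j$, extended by zero. The polynomial $(1-\chi(x))/x$ is bounded by $r$ on $[-M_0,M_0]$. After decreasing $c$, it differs from $1/x$ by at most $(2/\gamma)e^{-cr}$ when $\gamma/2\le|x|\le M_0$. Therefore
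$$\|EY_j-E(h_j^{-1})\|\le(4/\gamma+dr)e^{-cr}.$$
For $C'$ large enough, we obtain $\tau(\Omega_j)\le r^{-C''}/d^2$ and $\|EY_j-\Gamma\|\le g_\ast/2$.

*The gap.* Put $g_j=(\gamma/4)(1-2K\theta^2)^j$, so that $g_j\ge g_\ast$ for $j\le J$. By Lemma 3, $H_0$ has no eigenvalue in $(-g_0,g_0)$. Moreover,
$$H_{j+1}=H_j+\theta V\otimes S_{j+1}+\theta^2V\Gamma V.$$
Apply Lemma 4 with $\eta=g_\ast/2$, noting that $\theta+\eta\le g_j$. By induction, $H_j$ has no eigenvalue in $(-g_j,g_j)$. In particular, $H_J=A+V\otimes\Xi$ is invertible. This proves the claim.

We now deduce Theorem 1. Take $\gamma\le1/3$. The claim with $A=I$ and $V=-I/w$, for real $|w|\ge3$, gives $\|\Xi\|<3$. Let $\psi(x)=\exp(2\pi i\,\mathsf F(x))$, where $\mathsf F$ is the semicircle distribution function. Then $\psi(\xi)$ is a Haar unitary. Set $U=\psi(\Xi)$.

Approximate $\psi$ on $[-3,3]$ by a polynomial so closely that the substitution changes $f$ by at most $\varepsilon/3$ for all contractions $A_i$. Call the resulting polynomial $f_0$. Apply Lemma 2 to $g=f_0^\ast f_0$, whose variables are $\xi$ and the real and imaginary parts of the $A_i$.

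Let $M_1$ be a bound for $\|g(\Xi)\|$ that depends only on $g$. For $\|g(\xi)\|+\varepsilon^2/9\le w\le M_1$, the linearization at $\xi$ has coefficients and inverse bounded in terms of $f$ and $\varepsilon$. After rescaling, it satisfies the hypothesis of the claim for suitable $d$ and $\gamma$ depending only on $f$ and $\varepsilon$. So no such $w$ is an eigenvalue of $g(\Xi)$. Hence $\|f_0(\Xi)\|\le\|f_0(\xi)\|+\varepsilon/3$, and Theorem 1 follows. ∎

### A.1 Tools for the three conditions

An operator $M$ on $\mathcal K\otimes\mathcal A$ is *$\alpha$-thin over $\mathcal A$* if $0\le M\le I$ and $E_{\mathcal A}M\le\alpha I$. The space $\mathcal K$ is a spectator: our constructions know its dimension but do not act on it. A *resolution* is a family of orthogonal projections with sum $I$. We identify a set of coordinates with its coordinate projection.

Unitaries $W_1,\dots,W_R$ *separate* an operator $0\le M\le I$ if $\|\sum_bW_b^\ast MW_b\|\le2$. Passing to the Gram matrix shows that this holds whenever
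$$\|M^{1/2}W_bW_c^\ast M^{1/2}\|\le1/R\qquad(b\ne c).\tag{4}$$
The $R$ isometries $v\mapsto R^{-1/2}(e^{2\pi ijb/R}W_bv)_{b\le R}$ have orthogonal ranges, which define a resolution $(\Pi_j)_{j\le R}$. If the $W_b$ separate $M$, then
$$\|\Pi_jM\Pi_j\|\le2/R.\tag{5}$$

We use four standard objects.

**Samplers.** Guruswami, Umans and Vadhan [13] give explicit extractors for $a$-bit sources of min-entropy $b$, with error $\delta$, seed length $O(\log(a/\delta))$ and at least $b/2$ output bits. For any set of outputs, fewer than $2^b$ sources hit it for a fraction of seeds that exceeds its density by more than $\delta$.

This has the following consequence. Given a finite set $\Omega$, a number $H\ge2$ and $\delta$, we obtain a prime $q\ge H^2$ and an explicit map $\mathrm{Samp}:\mathbb Z_q\times\mathcal V\to\Omega$ with
$$\log q=O(\log(|\Omega|H/\delta)),\qquad|\mathcal V|=(\delta^{-1}\log q)^{O(1)}.$$
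For every subset of $\Omega$ of density at most $\delta/4$, at most $\sqrt q/H$ values of $x$ send more than $\delta|\mathcal V|$ seeds into it. To see this, use error $\delta/2$ and $b=2\lceil\log_2(2|\Omega|/\delta)\rceil$. Reduce the output modulo $|\Omega|$, which at most doubles densities, and keep a prime number $q\ge(2^bH)^2$ of sources.

**Chirps.** Let $q\ge R$ be an odd prime. Let $W_b$ be the Fourier multiplier on $\mathbb C^q$ with symbol $e^{2\pi ibx^2/q}$. For $b\ne c$, the entries of $W_bW_c^\ast$ are Gauss sums of modulus $q^{-1/2}$. By (4), the unitaries $W_1,\dots,W_R$ separate every set of at most $\sqrt q/R$ coordinates.

**Small resolutions.** There are absolute constants $c,C>0$ with the following property. If $t\ge2$ and $a\ge Ct^4$, one can find in time $\exp(a^{O(1)})$ a resolution $(\Theta_\omega)_{\omega\le t}$ of $\mathbb C^a\otimes\mathbb C^t$ such that $\|\Theta_\omega P\Theta_\omega\|\le2/t$ for every coordinate set $P$ of $\mathbb C^a$ of density at most $ct^{-3}$.

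Indeed, take $t$ independent Haar unitaries $W_b$, and put $h=\lfloor cat^{-3}\rfloor$. By a union bound over $1/4$-nets, the probability that $\|PW_bW_{b'}^\ast P\|>1/(2t)$ for some $P$ and some $b\ne b'$ is at most
$$t^2\binom ah9^{4h}e^{-(a-1)/(16t^2)}<1.$$
A search through a $1/(8t)$-net of the unitary group therefore finds unitaries satisfying (4) for all $P$. Now apply (5).

**Quantum expanders.** Unitaries $U_1,\dots,U_t$ on $\mathbb C^w$ form a *$\nu$-expander* if $\|t^{-1}\sum_\omega U_\omega ZU_\omega^\ast\|_F\le\nu\|Z\|_F$ for all traceless $Z$. For every odd $w$, Gross and Eisert [11] give one with $t=8$ and an absolute $\nu_0<1$. Its words of length $h$ form a $\nu_0^h$-expander.

The next lemma removes the contribution of an exceptional subspace without giving up unitarity. We use it in three constructions.

**Lemma 5.** *Let $(\Pi_b)_{b\le R}$ be a resolution of $\mathcal H_1$, let $W_b$ be unitaries on $\mathcal H_2$, and put $G=\sum_b\Pi_b\otimes W_b$. Let $M,M'\ge0$ act on $\mathcal K\otimes\mathcal H_1$, with $\|\Pi_bM\Pi_b\|\le\delta$ and $\|\Pi_bM'\Pi_b\|\le\delta$ for all $b$. For a contraction $D$ on the whole space, put*
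$$D_{bc}=M'^{1/2}\Pi_bD\Pi_cM^{1/2}.$$
*Suppose that the $W_b$ separate a projection $B$ on the whole space, and that $\|D_{bc}-BD_{bc}B\|\le\eta$ for all $b,c$. Then*
$$\|M'^{1/2}G^\ast DGM^{1/2}\|\le2\delta+R^2\eta.$$

*Proof.* The operator to be bounded is $\sum_{b,c}W_b^\ast D_{bc}W_c$. Replacing each $D_{bc}$ by $BD_{bc}B$ changes it by at most $R^2\eta$. The result is $F'^\ast DF$, where $F=\sum_c\Pi_cM^{1/2}BW_c$ and $F'$ is defined in the same way from $M'$. Finally,
$$F^\ast F=\sum_cW_c^\ast BM^{1/2}\Pi_cM^{1/2}BW_c\le\delta\sum_cW_c^\ast BW_c\le2\delta,$$
and the same holds for $F'$. ∎

**Lemma 6.** *Let $(U_\omega)_{\omega\le t}$ be a $\nu$-expander on $\mathbb C^w$. If $A_\omega\in M_d$ satisfy $\sum A_\omega^\ast A_\omega\le vI$ and $\sum A_\omega A_\omega^\ast\le vI$, then*
$$\Big\|\sum_\omega A_\omega\otimes U_\omega\Big\|^2\le vt(\nu+d/w).$$

*Proof.* View two unit vectors as $w\times d$ matrices $Y$ and $Z$. Use the polar decomposition to write $Y=Y_1|Y|^{1/2}$, where $Y_1Y_1^\ast$ has Frobenius norm one and trace at most $\sqrt d$. Do the same for $Z$. By Cauchy–Schwarz,
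$$\Big|\sum_\omega\operatorname{tr}(Z^\ast U_\omega YA_\omega^T)\Big|^2\le\Big(\sum_\omega\operatorname{tr}(U_\omega Y_1Y_1^\ast U_\omega^\ast Z_1Z_1^\ast)\Big)\Big(\sum_\omega\operatorname{tr}(|Y|A_\omega^T|Z|\bar A_\omega)\Big).$$
Splitting $Y_1Y_1^\ast$ into its scalar and traceless parts bounds the first factor by $t(\nu+d/w)$. The second factor is at most
$$\Big(\sum_\omega\big\||Y|A_\omega^T\big\|_F^2\Big)^{1/2}\Big(\sum_\omega\big\||Z|\bar A_\omega\big\|_F^2\Big)^{1/2}\le v.\qquad∎$$

### A.2 Separating thin operators

**Lemma 7.** *Given $\mathcal A$, $\dim\mathcal K$ and $\delta$, one can efficiently construct a resolution of a space $\mathcal A\otimes\mathcal B$ into $L^{O(1)}$ projections such that $\|\Pi_bM\Pi_b\|\le\delta$ for every $M$ that is $\delta/8$-thin over $\mathcal A$.*

*Suppose that $\mathcal A=\mathbb C^\Sigma$ for an abelian group $\Sigma$, and that only block-diagonal operators $M=\bigoplus_{s\in\Sigma}M_s$ are considered. Then the $\Pi_b$ can be chosen to commute with translations of $\Sigma$.*

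*Proof.* Consider the block-diagonal case first. Call $(s_1,\dots,s_t)\in\Sigma^t$ bad if $\|t^{-1}\sum_iM_{s+s_i}\|>\delta/4$ for some $s\in\Sigma$.

The matrix Hoeffding inequality [25] states that a sum of $t$ independent centered Hermitian $d\times d$ contractions has an eigenvalue above $x$ with probability at most $de^{-x^2/(8t)}$. So bad tuples have density at most $|\Sigma|(\dim\mathcal K)e^{-t\delta^2/512}$. Choose $t=L^{O(1)}$ to make this at most $\delta/16$.

Take a sampler into $\Sigma^t$ with tolerance $\delta/4$ and $H=\lceil4/\delta\rceil$. Outside an exceptional set of at most $\sqrt q/H$ values of $x$, for all $s$,
$$\big\|\operatorname{avg}_{v,i}M_{s+\mathrm{Samp}(x,v)_i}\big\|\le\delta/2.\tag{6}$$
Let $(\Pi'_j)$ be the resolution (5) built from $H$ chirps on the $x$ register. Let $\Lambda$ be the permutation
$$(s,x,v,i)\mapsto(s-\mathrm{Samp}(x,v)_i,\,x,v,i).$$
Our projections are $\Lambda^\ast(\Pi'_j\otimes ee^\ast)\Lambda$, where $e$ runs over a Fourier basis of the $(v,i)$ register. They commute with translations of $s$.

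Compressing $\Lambda M\Lambda^\ast$ by $e$ gives the direct sum of the averages in (6). This is at most $\delta/2$ plus the projection onto the exceptional $x$. By (5), compressing it by $\Pi_j'$ leaves norm at most $\delta/2+2/H\le\delta$.

For general $M$, let $a=\dim\mathcal A$, and let $(w_s)_{s\in\mathbb Z_a^2}$ be the Weyl shift-and-phase unitaries on $\mathcal A$. They satisfy $\operatorname{avg}_sw_sMw_s^\ast=E_{\mathcal A}M\otimes I$. Apply the first case to $\bigoplus_sw_sMw_s^\ast$, with spectator $\mathcal K\otimes\mathcal A$, and conjugate back by $\bigoplus_sw_s$. ∎

Chirps separate only sets of at most square-root size. The next lemma reaches inverse-polylogarithmic density.

**Lemma 8.** *Given a finite set $\Sigma$ and $R_0$, one can efficiently construct a threshold $\alpha$ and $R_0$ unitaries on a space $\mathbb C^\Sigma\otimes\mathcal B$ that separate every subset of $\Sigma$ of density at most $\alpha$.*

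*Proof.* Identify $\Sigma$ with a cyclic group. Take the translation-invariant resolution $(\Pi_b)_{b\le R}$ of Lemma 7 with tolerance $1/(4R_0)$. Put $\eta=1/(2R_0R^2)$.

Let $h\ge1$ be minimal with $8^h\ge R_0$ and $\nu:=\nu_0^h\le\eta^2/4$. Put $t=64^h$, which is $L^{O(1)}$. Take a sampler into $\Sigma$ with tolerance $ct^{-3}$ and $H=R|\Sigma|$. Repeat seeds if necessary so that $|\mathcal V|\ge Ct^4$, and take a small resolution $(\Theta_\omega)_{\omega\le t}$ for the seed register.

Let $d$ be the product of the dimensions on which the $\Pi_b$ and the $\Theta_\omega$ act. On $\mathbb C^w$, for the least odd $w\ge d/\nu$, take a $\nu$-expander $(V_a)$ indexed by the field $\mathbb F$ with $8^h$ elements. Write $\omega=(a,a')\in\mathbb F^2$. For $R_0$ distinct elements $e\in\mathbb F$, define
$$Z_e=\Lambda^\ast\Big(\sum_\omega\Theta_\omega\otimes V_{a+ea'}\Big)\Lambda,\qquad\Lambda:(s,x,v)\mapsto(s-\mathrm{Samp}(x,v),x,v).$$
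Let $G=\sum_b\Pi_b\otimes W_b$, where the $W_b$ are chirps on $x$. Our unitaries are the $G^\ast Z_e$.

Let $P\subseteq\Sigma$ have density at most $\alpha=\min(1/(32R_0),\,ct^{-3}/4)$. Fix $e\ne e'$. Then
$$D:=Z_eZ_{e'}^\ast=\Lambda^\ast\Big(\sum_\omega\Theta_\omega\otimes U_\omega\Big)\Lambda,\qquad U_\omega=V_{a+ea'}V_{a+e'a'}^\ast.$$
The $U_\omega$ form a $\nu$-expander, because $(a+ea',a+e'a')$ is uniform on $\mathbb F^2$. Each $\Pi_b$ commutes with $\Lambda$ and with $D$. In the notation of Lemma 5 with $M=M'=P$, we thus have $D_{bc}=0$ for $b\ne c$. The operator $D_{bb}$ is block diagonal in $x$.

Call $x$ exceptional if it sends more than $ct^{-3}|\mathcal V|$ seeds into some translate of $P$. There are at most $\sqrt q/R$ exceptional values, so the chirps separate their projection $B$.

For any other $x$, let $P_x$ be the set of $(s,v)$ with $s+\mathrm{Samp}(x,v)\in P$. For each $s$, it contains at most a $ct^{-3}$ fraction of the seeds. Hence $\Theta_\omega P_x\Theta_\omega\le(2/t)\Theta_\omega$. The block of $\Lambda D_{bb}\Lambda^\ast$ at $x$ is $\sum_\omega A_\omega\otimes U_\omega$, where $A_\omega=P_x\Pi_b\Theta_\omega P_x$. Since $\Pi_b$ and $\Theta_\omega$ commute,
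$$\sum_\omega A_\omega^\ast A_\omega=\sum_\omega A_\omega A_\omega^\ast=P_x\Pi_b\Big(\sum_\omega\Theta_\omega P_x\Theta_\omega\Big)\Pi_bP_x\le2/t.$$
Lemma 6 bounds this block by $2\sqrt\nu\le\eta$. Lemma 5 now gives
$$\|PG^\ast Z_eZ_{e'}^\ast GP\|\le\frac1{2R_0}+R^2\eta=\frac1{R_0},$$
which is (4). ∎

To pass from coordinate sets to thin operators, we use the following unitaries. For a space $\mathcal A_1$, let $(\pi_j)$ be the rank-one projections onto the Bell basis of $\mathcal A_1\otimes\mathcal A_1$. This is the orthonormal basis of maximally entangled vectors given by the Weyl unitaries. For every $Y$ on $\mathcal K\otimes\mathcal A_1$,
$$\pi_jY\pi_j=E_{\mathcal A_1}Y\otimes\pi_j.\tag{7}$$

Let $\phi_s(j)$ be $\ell$-wise independent uniform fourth roots of unity, indexed by $j$, where $s$ is uniform on a finite set $\Sigma$. Evaluating polynomials of degree less than $\ell$ over a binary field gives $\log|\Sigma|=O(\ell\log(2\dim\mathcal A_1))$. Put
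$$Z_s=\sum_j\phi_s(j)\pi_j,\qquad Z=\bigoplus_{s\in\Sigma}Z_s.\tag{8}$$

Let $(\Pi_b)$ be a resolution of $\mathcal A_1$, and let $M$ be $\alpha$-thin over $\mathcal A_1$. The operators $\Pi_bM\Pi_b$ are positive, and their partial traces sum to $E_{\mathcal A_1}M$. So (7) gives
$$\pi_j\Pi_bM\Pi_b\pi_j\le\alpha\pi_j.\tag{9}$$

**Lemma 9.** *Given $\mathcal A$, $\dim\mathcal K$, $R_0$ and $\delta$, one can efficiently construct a threshold $\alpha$ and unitaries $W'_1,\dots,W'_{R_0}$ on a space $\mathcal A\otimes\mathcal B$ such that*
$$\|M'^{1/2}W'_eW_{e'}'^{\ast}M^{1/2}\|\le\delta\qquad(e\ne e')$$
*whenever $M$ and $M'$ are $\alpha$-thin over $\mathcal A$.*

*Proof.* Take the resolution $(\Pi_b)_{b\le R}$ of Lemma 7 with tolerance $\delta/4$, and call its space $\mathcal A_1$. Put
$$\eta=\frac{\delta}{2R^2},\qquad d=\dim(\mathcal K\otimes\mathcal A_1\otimes\mathcal A_1),\qquad\ell=\lceil\log2d\rceil.$$
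Build unitaries $Z^{(1)},\dots,Z^{(R_0)}$ as in (8) on a common set $\Sigma$, with all their phases $4\ell$-wise independent. Take $R$ unitaries $W_b$ for $\Sigma$ from Lemma 8, with threshold $\alpha_1$. Set $G=\sum_b\Pi_b\otimes W_b$ and $W'_e=G^\ast Z^{(e)}$.

We apply Lemma 5 to $D=Z^{(e)}Z^{(e')\ast}$. The block of $D_{bc}$ at $s$ is
$$D_{bc}(s)=\sum_j\phi'_s(j)A_j,\qquad A_j=M'^{1/2}\Pi_b\pi_j\Pi_cM^{1/2},$$
with $2\ell$-wise independent uniform phases $\phi'_s(j)$. By (9), both $\sum_jA_j^\ast A_j$ and $\sum_jA_jA_j^\ast$ are at most $\alpha I$.

Under these two bounds, the noncommutative Khintchine inequality [6] states that $\mathbb E\operatorname{tr}|\sum_j\pm A_j|^{2\ell}\le d(2\ell\alpha)^\ell$ for independent signs. It applies to independent symmetric phases by conditioning, and this moment involves only $2\ell$ phases at a time. Consequently,
$$\operatorname{avg}_s\|D_{bc}(s)\|^2\le6\ell\alpha.$$

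Take $\alpha=\min(\delta/32,\ \alpha_1\eta^2/(6\ell R^2))$. The set $B$ of those $s$ for which some $\|D_{bc}(s)\|$ exceeds $\eta$ has density at most $\alpha_1$. Hence the $W_b$ separate $B$, and Lemma 5 gives the bound $\delta/2+R^2\eta=\delta$. ∎

### A.3 Escape and averaging conditions

**Lemma 10.** *Given $\mathcal A$, $\dim\mathcal K$ and $\delta$, one can efficiently construct a threshold $\alpha$ and a unitary $T$ on a space $\mathcal A\otimes\mathcal B$ with the following property. Let $M$ and $M'$ be $\alpha$-thin over $\mathcal A$, and let $Y$ be a contraction on $\mathcal K\otimes\mathcal A$ with $E_{\mathcal A}Y=0$. Then*
$$\|M'^{1/2}\,O\,M^{1/2}\|\le\delta\qquad\text{for }O\in\{T,\ T^\ast YT,\ TYT^\ast\}.$$

*Proof.* Take the resolution $(\Pi_b)_{b\le R}$ of Lemma 7 with tolerance $\delta/8$, and call its space $\mathcal A_1$. Take $Z$ from (8) with $4$-wise independent phases.

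Apply Lemma 9 to $\mathbb C^\Sigma$, with spectator $\mathcal K\otimes\mathcal A_1\otimes\mathcal A_1$ and tolerance $\delta'=\delta/(2R^4)$. This gives $R$ unitaries $W_b$ and a threshold $\alpha_1$. Define
$$G=\sum_b\Pi_b\otimes W_b,\qquad T=G^\ast ZG,\qquad\eta=\frac\delta{8R^2},\qquad\alpha=\min\Big(\frac\delta{64},\frac{\alpha_1\eta^2}{2R^2}\Big).$$
The adjoint $T^\ast$ has the same form, with conjugate phases. So it suffices to treat $T$ and $T^\ast YT$. Write
$$GYG^\ast=Y_0+\sum_{b\ne c}\Pi_bY\Pi_c\otimes W_bW_c^\ast,\qquad Y_0=\sum_b\Pi_bY\Pi_b.\tag{10}$$
Here $Y_0$ is a contraction with $E_{\mathcal A_1}Y_0=0$.

*The diagonal part.* Let $D=\bigoplus_sD(s)$ be either $Z$ or $Z^\ast Y_0Z$. Let $N$ be any of the operators $\Pi_bM\Pi_b$ or $\Pi_bM'\Pi_b$. By (9),
$$\operatorname{avg}_sZ_s^\ast NZ_s=\operatorname{avg}_sZ_sNZ_s^\ast=\sum_j\pi_jN\pi_j\le\alpha.\tag{11}$$
By (7), we have $Z_s^\ast Y_0Z_s=\sum_{i\ne j}\overline{\phi_s(i)}\phi_s(j)\,\pi_iY_0\pi_j$. The scalar coefficients are orthonormal functions of $s$. Hence
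$$\operatorname{avg}_s(Z_s^\ast Y_0Z_s)^\ast N(Z_s^\ast Y_0Z_s)=\sum_{i\ne j}\pi_jY_0^\ast\pi_iN\pi_iY_0\pi_j\le\alpha.$$
The same bound holds with $Y_0^\ast$ in place of $Y_0$. For either choice of $D$, it follows that
$$Q_s=\sum_{b,c}\big(D_{bc}(s)^\ast D_{bc}(s)+D_{bc}(s)D_{bc}(s)^\ast\big)$$
has average at most $2R^2\alpha$.

Let $B_s$ be the spectral projection of $Q_s$ for $(\eta^2,\infty)$. Then $B=\bigoplus_sB_s$ is $\alpha_1$-thin over $\mathbb C^\Sigma$, so the $W_b$ separate it by (4). Also $\|D_{bc}-BD_{bc}B\|\le2\eta$. Lemma 5 gives
$$\|M'^{1/2}G^\ast DGM^{1/2}\|\le\delta/4+2R^2\eta=\delta/2.$$
This handles $T$, and it handles the contribution of $Y_0$ to $T^\ast YT$.

*The off-diagonal part.* Expand the two outer factors $G$. The remaining part of (10) contributes at most $R^4$ terms of the form
$$W_{b'}^\ast\,F'^\ast\,W_bW_c^\ast\,F\,W_{c'},\qquad b\ne c,$$
where $F=Z\Pi_{c'}M^{1/2}$ and $F'=\Pi_cY^\ast\Pi_bZ\Pi_{b'}M'^{1/2}$. By (11), both $FF^\ast$ and $F'F'^\ast$ are $\alpha$-thin over $\mathbb C^\Sigma$. The polar decomposition and Lemma 9 bound each term by $\delta'$. Their total is at most $\delta/2$. ∎

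### A.4 Moment condition

We now finish the proof of Lemma 1. Let $a=\dim\mathcal A$, and let $(\pi_j)_{j\le a^2}$ be the Bell projections on $\mathcal A\otimes\mathcal A$.

We need elements $g_j,g'_j$, for $j\le a^2$, of a finite group in which no nonempty reduced word of length at most $2r$ in these elements is trivial. By Sanov's theorem,
$$x=\begin{pmatrix}1&2\\0&1\end{pmatrix}\quad\text{and}\quad x'=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
generate a free group. So do the conjugates $x^ix'x^{-i}$ for $1\le i\le2a^2$. Words of length at most $2r$ in these conjugates have entries of size $(2a)^{O(r)}$. Reduction modulo a larger integer of the same order gives the required group, which has $(2a)^{O(r)}$ elements.

Let $\mathcal K$ carry its regular representation $g\mapsto[g]$. Define
$$G=\sum_j[g_j]\otimes\pi_j,\qquad G'=\sum_j[g'_j]\otimes\pi_j.$$
Apply Lemma 10 to $\mathcal A\otimes\mathcal A$, with spectator $\mathcal K$ and tolerance $\delta/2$, to obtain $T$ and $\alpha$. Set
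$$\tilde T=G'^\ast TG,\qquad S=\begin{pmatrix}0&\tilde T^\ast\\\tilde T&0\end{pmatrix}.$$

For every $Y$ on $\mathcal A$, equation (7) gives
$$GYG^\ast=\tau(Y)I+\sum_{i\ne j}[g_ig_j^{-1}]\otimes\pi_iY\pi_j,\tag{12}$$
and likewise for $G'$. In particular, the partial trace of $GYG^\ast$ over $\mathcal A\otimes\mathcal A$ is $\tau(Y)I$. So $GPG^\ast$ and $G'PG'^\ast$ are $\alpha$-thin when $\tau(P)\le\alpha$, and conjugates of trace-zero operators have partial trace zero.

Lemma 10 therefore bounds $P\tilde TP$ by $\delta/2$. For a trace-zero contraction $Y$, it also bounds $P\tilde T^\ast Y\tilde TP$ and $P\tilde TY\tilde T^\ast P$ by $\delta/2$. Since $\|Y-\tau(Y)\|\le2\|Y\|$ in general, $S$ satisfies the escape and averaging conditions.

Finally, let $Y_1,\dots,Y_\ell$ have trace zero, where $1\le\ell\le r$. We claim that
$$\tau(Y_1S\cdots Y_\ell S)=0.$$
For odd $\ell$, this follows from the block form of $S$. For even $\ell$, expand each diagonal block using (12) and cyclicity of the trace. The operator $T$ does not act on $\mathcal K$. So the $\mathcal K$-factor of each term is $[g]$, where $g$ is an alternating product of elements $g_ig_j^{-1}$ and $g'_i(g'_j)^{-1}$ with $i\ne j$. This word is reduced and has length $2\ell$. Hence $[g]$ has trace zero, which proves the claim.

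For a general word, split each operator into its scalar and trace-zero parts and use $S^2=I$. This computes the trace by the same recursion as in the free product. The moment condition follows, and Lemma 1 is proved. ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We begin with an inequality in the free model. Let $q$ be a projection of trace $\rho$ that is free from $M_p$, and let $Z\in M_p$ be positive definite. Then
$$qZq\ge\frac{1-\rho}{\tau(Z^{-1})}\,q.\tag{13}$$

To see this, work on the $L^2$ space of the algebra generated by $M_p$ and $q$. Let $e_1$ project onto the span of $1$ and the reduced words that begin with $q-\rho$. Let $e_2$ project onto the span of $1$ and the reduced words that begin with a trace-zero matrix. Freeness gives
$$e_1+e_2\ge I,\qquad e_1Z^{-1}e_1=\tau(Z^{-1})e_1,\qquad e_2qe_2=\rho e_2.$$
The last two identities imply $e_1\le\tau(Z^{-1})Z$ and $qe_2q\le\rho q$. Thus $\tau(Z^{-1})\,qZq\ge qe_1q\ge(1-\rho)q$, which is (13).

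Fix a small $\eta>0$. Apply Theorem 1 to $f=a_1ua_2u^\ast a_1$ with accuracy $\eta^2$. Replacing $U$ by $U\otimes I$ changes no norms, so we may replace $m_0$ by any multiple of it. Let $Q\in M_p$ project onto the first $\rho p$ coordinates, and let $\Phi$ consist of the corresponding block rows of $U$. Write
$$\mu(h)=\frac{\|h\|_{2,1}}{\sqrt p\,\|h\|_2}.$$

Let $h$ be a unit vector in the range of $\Phi^\ast\Phi=U^\ast QU$. Take $Z=\operatorname{diag}\big((\sqrt p\|h_i\|_2+\eta)^{-1}\big)$. Then
$$\tau(Z^{-1})=\mu(h)+\eta,\qquad\langle h,Zh\rangle\le\mu(h),\qquad0\le I-\eta Z\le I.$$
The projection $u^\ast Qu$ is free from $M_p$. Theorem 1 with $A_1=Q$ and $A_2=I-\eta Z$, together with (13), yields
$$1-\eta\mu(h)\le\langle h,(I-\eta Z)h\rangle\le1-\frac{\eta(1-\rho)}{\mu(h)+\eta}+\eta^2.$$
Thus $\mu(h)\ge\sqrt{1-\rho}-\eta$ on the row space of $\Phi$. Using $I-Q$ instead gives $\mu(h)\ge\sqrt\rho-\eta$ on its kernel.

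The number $\arccos\mu(h)$ is the angle between $(\|h_i\|_2)_{i\le p}$ and the constant vector. Replacing vectors by their group norms cannot increase angles. So $\arccos\mu$ is 1-Lipschitz in the angular distance.

A unit vector $h$ with $\|\Phi h\|_2=\sin\varphi$ is at angle $\varphi$ from the kernel and at angle $\pi/2-\varphi$ from the row space. Therefore
$$\arccos\mu(h)\le\varphi+\arccos(\sqrt\rho-\eta),\qquad\arccos\mu(h)\le\frac\pi2-\varphi+\arccos(\sqrt{1-\rho}-\eta).$$
Since $\arccos$ is uniformly continuous, these inequalities give (2) when $\eta$ is small enough in terms of $\varepsilon$.

Finally, identify each complex coordinate with two real ones. This doubles the group length and preserves all the norms involved. Take $m_1$ to be the least multiple of $2m_0$ that exceeds both $p$ and the running-time bound of Theorem 1. ∎

### B.2 Proof of Theorem 3

Choose $\vartheta>0$ so small that $t_0=(1-\vartheta)/2$ exceeds $\kappa$ and
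$$\mu_0^2:=\Big(1+\frac{(t_0-\kappa)^2}{\kappa(1-\kappa)}\Big)^{-1}<\rho_0.$$
This is possible because $\mu_0^2\to4\kappa(1-\kappa)$ as $\vartheta\to0$. Put
$$\varepsilon=\tfrac12(\arcsin\sqrt{\rho_0}-\arcsin\mu_0),\qquad c=\sin\varepsilon,\qquad C_1=\frac{2}{\vartheta\sqrt{\rho_0}}.$$

Let $I$ be the set of the $k$ active groups, and put $\kappa'=k/p$. Suppose that $h\ne0$ and $t:=\|h_I\|_{2,1}/\|h\|_{2,1}\ge t_0$. Cauchy–Schwarz on $I$ and on its complement gives
$$\mu(h)^{-2}\ge\frac{t^2}{\kappa'}+\frac{(1-t)^2}{1-\kappa'}=1+\frac{(t-\kappa')^2}{\kappa'(1-\kappa')}\ge\mu_0^{-2}.$$
By (2), it follows that
$$\|Xh\|_2\ge c\|h\|_2\qquad\text{whenever}\quad\|h_I\|_{2,1}\ge t_0\|h\|_{2,1}.\tag{14}$$

Each block $X_i$ has norm at most $\rho_0^{-1/2}$. By Gaussian concentration, with probability at least $1-pe^{-m/2}$,
$$\max_i\|X_i^Tz\|_2\le2\sigma\sqrt{m/\rho_0}=\vartheta\lambda.$$
On this event, put $h=\hat\beta-\beta$. Comparing the values of (1) at $\hat\beta$ and $\beta$ gives
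$$\tfrac12\|Xh\|_2^2\le\lambda\big(2\|h_I\|_{2,1}-(1-\vartheta)\|h\|_{2,1}\big).$$
The right side must be nonnegative, so (14) applies. The right side is also at most $2\lambda\sqrt k\,\|h\|_2$. Hence
$$\|Xh\|_2^2\le16\lambda^2k/c^2,\qquad\|h\|_2^2\le16\lambda^2k/c^4,$$
which proves the error bound.

In the noiseless case, suppose that $Xh=0$ and $\|\beta+h\|_{2,1}\le\|\beta\|_{2,1}$. Then $\|h_I\|_{2,1}\ge\frac12\|h\|_{2,1}$, and (14) forces $h=0$. ∎

## References

1. G. W. Anderson, Convergence of the largest singular value of a polynomial in independent Wigner matrices, *Ann. Probab.* 41 (2013).
2. W. U. Bajwa, M. F. Duarte and R. Calderbank, Conditioning of random block subdictionaries with applications to block-sparse recovery and regression, *IEEE Trans. Inform. Theory* 61 (2015).
3. S. Belinschi, T. Mai and R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, *J. Reine Angew. Math.* 732 (2017).
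4. P. Biane, Processes with free increments, *Math. Z.* 227 (1998).
5. J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Math. J.* 159 (2011).
6. A. Buchholz, Optimal constants in Khintchine type inequalities for fermions, Rademachers and $q$-Gaussian operators, *Bull. Pol. Acad. Sci. Math.* 53 (2005).
7. E. J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* 37 (2009).
8. B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, *Ann. Sci. Éc. Norm. Supér.* 47 (2014).
9. M. F. Duarte, W. U. Bajwa and R. Calderbank, The performance of group lasso for linear regression of grouped variables, technical report, Duke University (2011).
10. O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, *J. ACM* 60 (2013).
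11. D. Gross and J. Eisert, Quantum Margulis expanders, *Quantum Inf. Comput.* 8 (2008).
12. V. Guruswami, J. R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, *Combinatorica* 30 (2010).
13. V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* 56 (2009).
14. U. Haagerup and S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^\ast_{\mathrm{red}}(F_2))$ is not a group, *Ann. of Math.* 162 (2005).
15. J. Huang and T. Zhang, The benefit of group sparsity, *Ann. Statist.* 38 (2010).
16. P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, *Proc. STOC* (2007).
17. J. W. Iverson and J. Miller, Exactly computing block restricted isometry constants with Young tableaux, arXiv:2612.19502 (2026).
18. C. Kümmerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475 (2026).
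19. K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov, Oracle inequalities and optimal inference under group sparsity, *Ann. Statist.* 39 (2011).
20. A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press (2006).
21. R. O'Donnell and X. Wu, Explicit near-fully X-Ramanujan graphs, *Proc. FOCS* (2020).
22. G. Pisier, Quantum expanders and geometry of operator spaces, *J. Eur. Math. Soc.* 16 (2014).
23. P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
24. M. Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679 (2009).
25. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
26. D. Voiculescu, The coalgebra of the free difference quotient and free probability, *Int. Math. Res. Not.* (2000).
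27. K. W. Wachter, The limiting empirical measure of multiple discriminant ratios, *Ann. Statist.* 8 (1980).
28. R. Wang, L. C. Lau and H. Zhou, Derandomizing matrix concentration inequalities from free probability, preprint (2026).
29. M. Yuan and Y. Lin, Model selection and estimation in regression with grouped variables, *J. R. Stat. Soc. Ser. B* 68 (2006).
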